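# Functional Partial Linear Median Regression with Gaussian Curves: Exact Minimax Rates under Arbitrary Dependence between the Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Existing convergence rates for the functional partial linear model require that no linear functional of the curve $X$ be nearly a function of the scalar covariate $Z$. We show that this requirement can be dropped when $X$ is Gaussian and $Z$ has a density bounded above and below on $[0,1]$. The joint law is unrestricted, and the errors, which are independent of the covariates and have a regular density at their median, need no moments. Suppose that the eigenvalues decay as $j^{-a}$ with $a>1$, that the slope coefficients are $O(j^{-b})$ with $b>a/2+1$, and that the nonparametric function lies in a Hölder ball of order $r\geqslant1$. The minimax rate in probability for the squared $L^2$ error of that function is then exactly
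$$\rho_n=n^{-2r/(2r+1)}(\ln n)^{1+(r-2)_+/(2r+1)}.$$
For the slope it is the larger of $\rho_n^{(2b-1)/(a+2b-1)}$ and $n^{-(2b-1)/(a+2b)}$. The least favourable dependence comes from the normal quantile transform when $r\leqslant2$ and from the Box–Muller transform when $r>2$.

**Keywords:** functional data analysis; partial linear model; quantile regression; concurvity; minimax rate

**2010 Mathematics Subject Classification:** 62G08

## §1. Introduction

Many experiments record a curve for each subject together with some scalar measurements, and regression with such data is a central part of functional data analysis [1]. For the functional linear model, Hall and Horowitz [2] found the optimal rate for the slope, and Kato [3] obtained the corresponding result for quantile regression. Yu, Zhang and Du [4] added a nonparametric function of a scalar covariate $Z$. They fitted the model by composite quantile regression, and for matched smoothness they obtained the rates of [2] and of Stone [5] at the same time.

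The analysis in [4] depends on its condition C7, which asks that the principal component scores remain nondegenerate after they have been regressed on splines in $Z$. Conditions of this kind have been standard since Robinson [6]. Lian [7] assumed that the residual covariance operator of the curve is positive definite and imposed conditions on its spectrum. Guo, Fan and Zhu [8] obtained optimal prediction rates for both components when $\mathsf E(X\mid Z)=0$. In additive models, van de Geer and Muro [9] used an incoherence condition and Wahl [10] a positive minimal angle. The failure of such conditions is known as concurvity [11].

The two examples in [4] suggest a question. In the data example, $X$ is the absorbance spectrum of a meat sample and $Z$ is its moisture or protein content. Spectra are recorded in order to predict these contents, so C7 is doubtful there. In the simulations, $X$ is Gaussian and $Z$ is uniform. *If we keep these marginal laws and allow any dependence at all, can the two components still be separated, and at what rate?*

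We find that they can, and we determine both rates, including the logarithmic factors. Identification is immediate, since a nondegenerate Gaussian variable cannot equal a bounded function of $Z$. It is less clear that this fact is useful, because it concerns only extreme tails. Nevertheless, the nonparametric function loses only a power of $\ln n$, and the slope loses nothing when $2r>a+2b-1$. The main tool is a sharp estimate of how closely a Hölder function of $Z$ can imitate a Gaussian variable.

Identification through tails is familiar in econometrics, where it typically leads to irregular rates [12]. The closest use of it that we know is by D'Haultfœuille, Gaillac and Maurel [13]. They identify a partially linear model from unlinked samples when the response has lighter tails than the linear index. We know of no earlier minimax rates for the components of the present model under arbitrary dependence.

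Section 2 introduces the model and Section 3 constructs the estimators. Section 4 states the rates, and Section 5 describes the least favourable designs. The Appendix contains the proofs.

## §2. Functional Partial Linear Regression Model

Let $H=L^2([0,1])$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We observe independent copies of $(X,Z,Y)$, where $X\in H$, $Z\in[0,1]$ and
$$Y=\eta_0(X,Z)+\epsilon,\qquad \eta_0(X,Z)=\langle X,\beta_0\rangle+g_0(Z).\tag{1}$$
The error has median zero and is independent of $(X,Z)$. The curve is centered, with covariance operator $\Gamma$, eigenvalues $\lambda_1\geqslant\lambda_2\geqslant\cdots$ and orthonormal eigenbasis $\{v_j\}$. Put $\|u\|_\Gamma^2=\mathsf E\langle X,u\rangle^2$.

Write $r=p+\alpha$ with $p$ an integer and $0<\alpha\leqslant1$, and define
$$\|f\|_r=\max_{j\leqslant p}\|f^{(j)}\|_\infty+\sup_{z\neq z'}\frac{|f^{(p)}(z)-f^{(p)}(z')|}{|z-z'|^{\alpha}}.$$
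Let $\mathcal C^r$ be the space on which this norm is finite. The constants $a>1$, $b>a/2+1$, $r\geqslant1$ and $L\geqslant3$ specify the class in Section 4. Set
$$\gamma=a+2b-1,\qquad \kappa=1+\frac{(r-2)_+}{2r+1},\qquad \rho_n=n^{-2r/(2r+1)}(\ln n)^\kappa,$$
$$\rho_n^*=\max\{\rho_n,\,n^{-\gamma/(\gamma+1)}\},\qquad \ell_n=\frac{\ln n}{n\rho_n}.$$
For large $n$ we have $n^{-1/3}\leqslant\ell_n\leqslant1$.

## §3. Estimation Method

To simplify notation we take $3n$ observations and divide them into three subsamples of size $n$. Whenever a choice is not unique, we fix a measurable one.

**Principal components.** Let $\widehat\Gamma=n^{-1}\sum X_i\otimes X_i$ be computed from the first subsample. Denote its eigenvalues by $\widehat\lambda_j$, and the projection on its first $J$ eigenfunctions by $\widehat P_J$. Put
$$J_0=\lceil n^{1/(a+2b)}\rceil,\qquad m=\lceil n^{(a+1)/\{a(a+2b)\}}\rceil,\qquad \mathcal S=\text{range of }\widehat P_m.$$
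For large $n$, $J_0\leqslant m\leqslant\sqrt n$.

**Pilot fit.** Let $\mathcal F$ consist of the functions $\langle X,u\rangle+f(Z)$ such that $u$ is in the range of $\widehat P_{J_0}$, $\|u\|\leqslant2L$, and $f$ is a step function on $\lceil n^{1/3}\rceil$ equal intervals with $|f|\leqslant L$. Let $\widehat\eta$ minimize $\sum|Y_i-\eta(X_i,Z_i)|$ over $\eta\in\mathcal F$ on the second subsample. This is a constrained version of the estimator in [4], using the single quantile level $1/2$.

**Pseudo-responses.** From now on $i=1,\ldots,n$ indexes the third subsample. With $\widehat\eta_i=\widehat\eta(X_i,Z_i)$, define
$$\widehat f_0=\max\Big\{\frac1{2L},\ \frac{\#\{i:|Y_i-\widehat\eta_i|\leqslant n^{-1/3}\}}{2n^{2/3}}\Big\},\qquad Y_i^*=\widehat\eta_i+\frac{\operatorname{sgn}(Y_i-\widehat\eta_i)}{2\widehat f_0}.$$
This is the one-step device of Bickel [14], in the pseudo-response form used in [15].

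**Weights.** For $\boldsymbol y\in\mathbb R^n$ write $|\boldsymbol y|_1=n^{-1}\sum|y_i|$ and $|\boldsymbol y|_2^2=n^{-1}\sum y_i^2$. Let
$$\mathcal W=\{\boldsymbol w:|\boldsymbol w|_2\leqslant1,\ \max_i|w_i|\leqslant\ell_n^{-1/2}\},\qquad |\boldsymbol y|_*=\max_{\boldsymbol w\in\mathcal W}\frac1n\sum_iw_iy_i.$$
Then $|\boldsymbol y|_*\geqslant|\boldsymbol y|_1$. For $u\in\mathcal S$ and $f\in\mathcal C^r$, let $\boldsymbol\eta(u,f)$ have entries $\eta_i(u,f)=\langle X_i,u\rangle+f(Z_i)$, and put
$$\mathcal N(u,f)=|\boldsymbol\eta(u,f)|_*+n^{-1/2}(\|u\|+\|f\|_r),\qquad \mathcal N(u)=\inf_f\mathcal N(u,f).$$

Let $T$ be a linear map from $\mathcal S$ to a Euclidean space $\mathcal E$ of dimension $D$, not depending on the responses. We choose an orthonormal basis $e_1,\ldots,e_D$ of $\mathcal E$ greedily, as in [16]. Given $e_1,\ldots,e_{j-1}$, take $u_j$ with $\mathcal N(u_j)\leqslant1$ so as to maximize the distance $\sigma_j$ from $Tu_j$ to their span. Then take $e_j$ so that $Tu_j\in\operatorname{span}(e_1,\ldots,e_j)$. This gives
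$$\sigma_1\geqslant\sigma_2\geqslant\cdots,\qquad |\langle Tu,e_j\rangle|\leqslant\sigma_j\mathcal N(u,f).$$

There are weights $\boldsymbol w^{(j)}\in\sigma_j\mathcal W$ such that, for all $u\in\mathcal S$ and $f\in\mathcal C^r$,
$$\Big|\langle Tu,e_j\rangle-\frac1n\sum_iw_i^{(j)}\eta_i(u,f)\Big|\leqslant\sigma_jn^{-1/2}(\|u\|+\|f\|_r).\tag{2}$$
To see this, note that $(u,f)\mapsto(\boldsymbol\eta(u,f),(u,f))$ is an isometry into the $\ell^1$-sum of $(\mathbb R^n,|\cdot|_*)$ and $\mathcal S\times\mathcal C^r$, the latter with norm $n^{-1/2}(\|u\|+\|f\|_r)$. Extend $\langle Tu,e_j\rangle$ to this sum by the Hahn–Banach theorem, and restrict the extension to the first summand. This duality is familiar from optimal recovery [17]. Define
$$\widehat\theta(T)=\sum_{j=1}^D\Big(\frac1n\sum_iw_i^{(j)}Y_i^*\Big)e_j.$$

**The estimators.** For the slope, take
$$\widehat\beta=\widehat\theta(\widehat P_J),\qquad J=\lceil(\rho_n^*)^{-1/\gamma}\rceil\leqslant J_0.$$
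For the nonparametric function, let $\mathcal E\subset H$ be the piecewise polynomials of degree at most $p$ on $N=\lceil n^{1/(2r+1)}\rceil$ equal intervals. Let $\Pi\boldsymbol y\in\mathcal E$ be the least squares fit of $\boldsymbol y$ on $Z_1,\ldots,Z_n$. Take
$$\widehat g=\Pi\boldsymbol Y^*-\widehat\theta(T_g),\qquad T_gu=\Pi\boldsymbol\eta(u,0).$$

## §4. Asymptotic Results

Let $\mathcal P$ be the class of laws in model (1) that satisfy the following conditions.

**A1.** $X$ is centered Gaussian, and $L^{-1}j^{-a}\leqslant\lambda_j\leqslant Lj^{-a}$ for all $j$.

**A2.** $|\langle\beta_0,v_j\rangle|\leqslant Lj^{-b}$ for all $j$.

**A3.** $\|g_0\|_r\leqslant L$.

**A4.** $Z$ has a density with values in $[L^{-1},L]$ on $[0,1]$.

**A5.** $\epsilon$ has a density with $L^{-1}\leqslant f_\epsilon(0)\leqslant L$ and $|f_\epsilon(y)-f_\epsilon(0)|\leqslant L\min(|y|,1)$ for all $y$.

Below, $c$ and $C$ are positive constants depending only on $a,b,r,L$, and $\asymp$ means equality up to such constants. All $O_p$ statements are uniform over $\mathcal P$. "With high probability" means with probability tending to one uniformly over $\mathcal P$.

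**Remark 1** A1 is stronger than the moment condition of [4], but it requires no spacing of the eigenvalues. A2–A5 are uniform versions of C3–C6 in [4], with C6 imposed at the median. Cauchy errors are allowed. There is no counterpart of C7: $Z$ may be a function of $X$, and a linear functional of $X$ may be a function of $Z$.

**Theorem 2** Under A1–A5,
$$\|\widehat g-g_0\|^2=O_p(\rho_n),\qquad \|\widehat\beta-\beta_0\|^2=O_p\big((\rho_n^*)^{(2b-1)/\gamma}\big).$$

**Theorem 3** There is $c>0$ such that, for all large $n$ and all estimators $\widetilde g$ and $\widetilde\beta$,
$$\sup_{\mathcal P}\mathsf P\{\|\widetilde g-g_0\|^2\geqslant c\rho_n\}\geqslant\frac14,\qquad \sup_{\mathcal P}\mathsf P\{\|\widetilde\beta-\beta_0\|^2\geqslant c(\rho_n^*)^{(2b-1)/\gamma}\}\geqslant\frac14.$$
This remains true if $Z$ is uniform, $\lambda_j=j^{-a}$, the errors are standard normal, and the joint law of $(X,Z)$ is known.

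Comparing the two terms in $\rho_n^*$ gives the following consequence.

**Corollary 4** Over $\mathcal P$, the slope can be estimated at the rate $n^{-(2b-1)/(a+2b)}$ if and only if $2r>a+2b-1$. The rate $n^{-2r/(2r+1)}$ for $g_0$ is never attainable over $\mathcal P$, and it is missed by exactly the factor $(\ln n)^\kappa$.

Under C7, Theorem 2 of [4] gives the bounds
$$n^{-(2b-1)/(a+2b)}+n^{-2b/(a+2b)+1/(2r+1)}\qquad\text{and}\qquad n^{-2r/(2r+1)}+n^{-\gamma/(\gamma+1)}$$
for the slope and for $g_0$, respectively. For Gaussian curves the comparison is as follows.

- If $2r<\gamma$, our slope rate is faster by a power of $n$, although C7 is not assumed. Our rate for $g_0$ is slower by $(\ln n)^\kappa$.
- If $2r>\gamma$, the slope rates agree, and our rate for $g_0$ is faster by a power of $n$.
- If $2r=\gamma$, which is the case of Corollary 5 in [4], neither of the rates stated there can be attained without C7. Both are missed by powers of $\ln n$.

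Both theorems rest on the next result. Put $\bar r=\min(r,2)$ and, for small $t>0$,
$$x=x(t)=\sqrt{\ln(1/t)},\qquad \mu=\mu(t)=t^{1/r}x^{1/r-2/\bar r}.$$

**Proposition 5** Let $W$ be standard normal and let $t$ be sufficiently small, depending only on $r$ and $L$.

(i) If $Z$ satisfies A4 and $\|f\|_r\leqslant1$, then for every joint law of $(W,Z)$,
$$\mathsf P\{|tW-f(Z)|\geqslant t/x\}\geqslant c\mu.$$

(ii) There are a function $\varphi$ with $\|\varphi\|_r\leqslant C/t$ and a joint law with $Z$ uniform such that
$$\mathsf E\{W-\varphi(Z)\}^2\leqslant C\mu/x^2.$$

Thus a change of size $t$ in the linear part can be cancelled by a bounded Hölder function up to a mean square of order $t^2\mu/x^2$, and no further. The rate $\rho_n$ is the value of $t^2$ at which this quantity has order $1/n$. Indeed, direct calculation gives
$$\mu(\rho_n^{1/2})\asymp\ell_n,\qquad \rho_n\ell_n/\ln n=1/n.\tag{3}$$

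## §5. Examples

The following two designs give Proposition 5(ii). In both, $Z$ is uniform and $W$ is a function of $Z$, so the residual variance of $W$ given $Z$ is zero.

**Example 6** For $1\leqslant r\leqslant2$, take
$$W=\Phi^{-1}(Z),\qquad \varphi(z)=\Phi^{-1}\{\mu+(1-2\mu)z\}.$$
The scalar covariate is then the percentile of a linear feature of the curve.

**Example 7** For $r>2$, let $M=\lceil(tx)^{-1/r}\rceil$, $h=1/M$ and $R(s)=\sqrt{2\ln(1/s)}$. Take
$$\varphi(z)=R\{h+(1-2h)z\}\cos(2\pi Mz).$$
This is the Box–Muller transform [18] with both arguments driven by $z$. Let $W$ be the increasing function of $\varphi(Z)$ that is standard normal. An oscillating function spends little time near its peaks, and for $r>2$ this lets it follow the Gaussian tail further than Example 6 does. That is why $\kappa$ changes form at $r=2$.

**Remark 8** Some assumption on the law of $X$ beyond moments is necessary. If $\langle X,v_1\rangle$ is uniform and $Z$ is an affine function of it, then model (1) is not identified. We do not determine the rates for other unbounded designs or for multivariate $Z$. Our estimators also use $a,b,r,L$, and adaptation to these constants is not studied here.

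## Appendix: Proof of Theorems

Write $\bar\Phi=1-\Phi$. We use the interpolation inequality
$$\|f^{(j)}\|_\infty\leqslant C\|f\|_\infty^{1-j/r}\|f\|_r^{j/r},\qquad 1\leqslant j\leqslant r,\tag{4}$$
where for $j=r$ the left side means the Lipschitz constant of $f^{(j-1)}$. It follows by applying Markov's polynomial inequality to Taylor polynomials on intervals of length $(\|f\|_\infty/\|f\|_r)^{1/r}$.

**Proof of Proposition 5(i)** First suppose that $F=\|f\|_\infty>4tx$. By (4), $|f|\geqslant3F/4$ on an interval of length at least $cF^{1/r}\geqslant ct^{1/r}$. Also $\mathsf P(t|W|>F/2)\leqslant2t^2$. Hence $|tW-f(Z)|\geqslant F/4$ with probability at least $ct^{1/r}\geqslant c\mu$, which proves the claim in this case.

Now suppose that $F\leqslant4tx$, and put $\varphi=f/t$ and $\delta=1/x$. The Hölder seminorm of $\varphi$ of order $\bar r$ is at most
$$Cx^{1-\bar r/r}t^{-\bar r/r}=C\delta\mu^{-\bar r}.$$
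This is immediate for $r\leqslant2$ and follows from (4) for $r>2$. So, with $\nu=c_0\mu$ for a small constant $c_0$, each $z_0\in[0,1]$ has an affine function $A_{z_0}$ satisfying
$$A_{z_0}(z_0)=\varphi(z_0),\qquad |\varphi(z)-A_{z_0}(z)|\leqslant\delta\quad\text{when }|z-z_0|\leqslant\nu.\tag{5}$$

If the claim fails, there is a sequence of such functions and joint laws with $t\to0$ and $\mathsf P\{|W-\varphi(Z)|\geqslant\delta\}=o(\nu)$. Let $S(y)$ be the Lebesgue measure of $\{\varphi>y\}$. By A4,
$$L^{-1}\bar\Phi(y+\delta)-o(\nu)\leqslant S(y)\leqslant L\bar\Phi(y-\delta)+o(\nu).\tag{6}$$
Choose $y_0$ with $\bar\Phi(y_0)=\nu/(4L)$. Then $y_0\delta\to\vartheta=\sqrt{2/r}$, so $\bar\Phi(y_0+s\delta)/\bar\Phi(y_0)\to e^{-\vartheta s}$ for each fixed $s$.

By (6), $S(y_0+\delta)<\nu$ eventually. Suppose that $z_0\in[\nu,1-\nu]$ and $\varphi(z_0)>y_0+2\delta$. On one side of $z_0$ we have $A_{z_0}\geqslant\varphi(z_0)$, so (5) gives $S(y_0+\delta)\geqslant\nu$, a contradiction. Therefore the set $\{\varphi>y_0+2\delta\}$ lies in the union of $I_0=[0,\nu]$ and $I_1=[1-\nu,1]$.

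For $s\geqslant3$ define
$$U(s)=\sum_{k=0}^1\operatorname{Leb}\{z\in I_k:A_k(z)>y_0+s\delta\}.$$
Then $S(y_0+(s+1)\delta)\leqslant U(s)\leqslant S(y_0+(s-1)\delta)$. Hence, for each fixed $s$,
$$\{1-o(1)\}\frac{\nu}{4L^2}e^{-\vartheta(s+2)}\leqslant U(s)\leqslant\{1+o(1)\}\frac\nu4e^{-\vartheta(s-2)}.\tag{7}$$

Since $U(3)<\nu$, each summand of $U$ is the positive part of an affine function on $[3,\infty)$. So $U$ has at most two kinks. Fix $K$ with $L^2e^{\vartheta(4-K)}<1/2$. For at least one $s\in\{3,3+2K,3+4K\}$, the function $U$ is affine on $[s,s+2K]$. Being nonnegative, it then satisfies $U(s+K)\geqslant U(s)/2$. This contradicts (7). □

**Proof of Proposition 5(ii)** *Case $r\leqslant2$.* Use Example 6, where $\mu=(t/x)^{1/r}$. Mills' ratio gives
$$|(\Phi^{-1})^{(j)}(s)|\leqslant Cs^{-j}\{\ln(1/s)\}^{-1/2},\qquad 0<s\leqslant1/2,\quad j=1,2.$$
Thus $\|\varphi^{(j)}\|_\infty\leqslant C\mu^{-j}/x$ for $j=1,2$. Together with $\|\varphi\|_\infty\leqslant Cx$, this gives $\|\varphi\|_r\leqslant C\mu^{-r}/x=C/t$.

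The difference $|\Phi^{-1}(z)-\varphi(z)|$ is at most $Cx^{-1}\ln(1+\mu/z)$ for $z\leqslant\sqrt\mu$, and at most $C\mu/z$ for $\sqrt\mu<z\leqslant1/2$. Squaring, integrating and using symmetry gives $C\mu/x^2+C\mu^{3/2}\leqslant C\mu/x^2$.

*Case $r>2$.* Use Example 7, where $h\asymp x\mu$. On $[h,1-h]$ we have $R\leqslant Cx$ and $|R^{(j)}|\leqslant Ch^{-j}$ for $1\leqslant j\leqslant p+1$. Hence $\|\varphi\|_r\leqslant CxM^r\leqslant C/t$.

For $y>0$, let $a_y(s)=\pi^{-1}\arccos\{y/R(s)\}$ if $0<s<1$ and $R(s)>y$, and let $a_y(s)=0$ otherwise. This function is nonincreasing on $(0,\infty)$, and the Box–Muller identity gives $\int_0^1a_y=\bar\Phi(y)$.

On the $k$th period $[(k-1)h,kh]$, the argument of $R$ lies between $\max(k-2,1)h$ and $(k+1)h$. The part of this period on which $\varphi>y$ therefore has measure between $ha_y((k+1)h)$ and $ha_y(\max(k-2,1)h)$. Summing over $k$ gives
$$\int_{2h}^1a_y\leqslant\mathsf P\{\varphi(Z)>y\}\leqslant3ha_y(h)+\int_h^1a_y.$$
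The same bounds hold for $\mathsf P\{\varphi(Z)<-y\}$. The distribution function $G$ of $\varphi(Z)$ is continuous, and so
$$|G(\pm y)-\Phi(\pm y)|\leqslant2\int_0^{2h}a_y.$$

Put $y_1=R(2h)\asymp x$, so that $\Phi'(y_1)\asymp h$. For $y\geqslant y_1$, the last integral is at most $\bar\Phi(y)\leqslant\Phi'(y)/y$. For $y<y_1$, write $k_y=y_1(y_1-y)$. We have $\arccos(1-s)\leqslant C\sqrt s$, and $y_1\leqslant R(s)\leqslant y_1+y_1^{-1}\ln(2h/s)$ for $s\leqslant2h$. It follows that
$$\int_0^{2h}a_y\leqslant C\frac h{y_1}\sqrt{1+k_y},\qquad\text{while}\qquad\Phi'(y)\geqslant che^{k_y/2}.$$

Peyre [19] bounds the quadratic Wasserstein distance by twice a weighted $\dot H^{-1}$ norm. On the line, for the monotone coupling, his inequality reads
$$\mathsf E\{W-\varphi(Z)\}^2\leqslant4\int_{\mathbb R}\frac{(G-\Phi)^2}{\Phi'}.$$
By the preceding bounds, the right side is at most
$$C\int_{y_1}^\infty\frac{\Phi'(y)}{y^2}\,\mathrm dy+C\frac h{y_1^3}\int_0^\infty(1+k)e^{-k/2}\,\mathrm dk\leqslant C\frac h{x^3}\leqslant C\frac\mu{x^2}.\qquad\square$$

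We now analyse the estimators. Put $\beta^\circ=\widehat P_m\beta_0$.

**Lemma 9** Under A1–A2, with high probability $\widehat\lambda_j\in[\lambda_j/2,2\lambda_j]$ for $j\leqslant m+1$, and for all $u\in\mathcal S$,
$$\langle\widehat\Gamma u,u\rangle\leqslant2\|u\|_\Gamma^2,\qquad |\boldsymbol\eta(u,0)|_2^2\leqslant2\|u\|_\Gamma^2.$$
Moreover, for deterministic $1\leqslant J\leqslant J_0$,
$$\|\beta_0-\widehat P_J\beta_0\|^2=O_p(J^{1-2b}),\qquad \|\beta_0-\widehat P_J\beta_0\|_\Gamma^2=O_p(J^{-\gamma}),\qquad \|\beta_0-\beta^\circ\|_\Gamma^2=O_p(n^{-1}).$$

**Proof of Lemma 9** The empirical covariance operator of each subsample is within $O_p(n^{-1/2})$ of $\Gamma$ in operator norm. Since $a+2b>2a+2$, we have $n^{-1/2}=o(\lambda_m)$. The first assertions follow from Weyl's inequality and the bound $\langle\widehat\Gamma u,u\rangle\geqslant\widehat\lambda_m\|u\|^2$ on $\mathcal S$.

Choose $c$ so that $\lambda_j\geqslant4\lambda_{J+1}$ for $j\leqslant cJ$. For these $j$, the identity
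$$(I-\widehat P_J)(\widehat\Gamma-\Gamma)v_j=(\widehat\Gamma-\lambda_j)(I-\widehat P_J)v_j$$
gives $\|(I-\widehat P_J)v_j\|\leqslant2\lambda_j^{-1}\|(\widehat\Gamma-\Gamma)v_j\|$ on the event above. Also $\mathsf E\|(\widehat\Gamma-\Gamma)v_j\|^2\leqslant C\lambda_j/n$. Therefore
$$\|(I-\widehat P_J)\beta_0\|\leqslant CJ^{1/2-b}+O_p\Big(n^{-1/2}\sum_jj^{a/2-b}\Big)=O_p(J^{1/2-b}).$$

For $k\leqslant m$ and $u=(I-\widehat P_k)\beta_0$,
$$\|u\|_\Gamma^2\leqslant(\widehat\lambda_{k+1}+\|\widehat\Gamma-\Gamma\|)\|u\|^2=O_p(k^{-a})\|u\|^2.$$
Taking $k=J$ gives the second rate. For $k=m$, use $\|u\|\leqslant\|(I-\widehat P_{J_0})\beta_0\|$ and $m^{-a}J_0^{1-2b}\asymp n^{-1}$. □

**Lemma 10** Under A1–A5,
$$Y_i^*=\eta_i(\beta^\circ,g_0)+\frac{\zeta_i}{2\widehat f_0}+d_i+d_i',$$
where $|\boldsymbol d|_1=O_p(n^{-2/3})$ and $|\boldsymbol d'|_2=O_p(n^{-1/2})$. Given the first two subsamples and the covariates of the third, the $\zeta_i$ are independent and centered, with variances at most one.

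**Proof of Lemma 10** Condition on the first subsample, and let $\|\cdot\|_P$ be the $L^2$ norm under the law of $(X,Z)$. For $\eta\in\mathcal F$ put $\Delta=\eta-\eta_0$. With $F_\epsilon$ the distribution function of $\epsilon$, define
$$\mathcal R(\eta)=\mathsf E(|Y-\eta|-|Y-\eta_0|)=\mathsf E\int_0^\Delta\{2F_\epsilon(y)-1\}\,\mathrm dy.$$
By A5, $c\,\mathsf E\psi(\Delta)\leqslant\mathcal R(\eta)\leqslant C\|\Delta\|_P^2$, where $\psi(y)=\min(y^2,|y|)$.

We can write $\Delta=sW+f(Z)$ with $W$ standard normal, $0\leqslant s\leqslant C$ and $|f|\leqslant2L$. Let $B=\{s|W|>2L+1\}$. Off $B$, $\Delta$ is bounded, so $\Delta^2\leqslant C\psi(\Delta)$. On $B$ we have $1\leqslant|\Delta|\leqslant2s|W|$. The Gaussian inequality $\mathsf E(W^2;|W|>y)\leqslant(y^2+2)\mathsf P(|W|>y)$ then gives
$$\mathsf E(\Delta^2;B)\leqslant C\mathsf P(B)\leqslant C\mathsf E\psi(\Delta).$$
Hence $\mathcal R(\eta)\asymp\|\eta-\eta_0\|_P^2$ on $\mathcal F$.

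By Lemma 9 and A3, there is $\eta^*\in\mathcal F$, depending only on the first subsample, with $\|\eta^*-\eta_0\|_P=O_p(n^{-1/3})$. Let $\delta$ be at least a large constant times $\|\eta^*-\eta_0\|_P$. If $\|\widehat\eta-\eta^*\|_P>\delta$, convexity gives $\eta\in\mathcal F$ at distance $\delta$ from $\eta^*$ whose empirical loss is no larger than that of $\eta^*$. On the other hand, $\mathcal R(\eta)-\mathcal R(\eta^*)\geqslant c\delta^2$.

The class $\mathcal F$ lies in a linear space of dimension at most $Cn^{1/3}$. By symmetrization and contraction [20], the centered empirical loss difference has expected supremum at most $C\delta n^{-1/3}$ over the $\delta$-ball around $\eta^*$. So the event $\|\widehat\eta-\eta^*\|_P>\delta$ has conditional probability at most $Cn^{-1/3}/\delta$. Thus $\|\widehat\eta-\eta_0\|_P=O_p(n^{-1/3})$.

Put $\Delta_i=\widehat\eta_i-\eta_0(X_i,Z_i)$, so that $|\boldsymbol\Delta|_2=O_p(n^{-1/3})$. Given the first two subsamples, the counting estimator in $\widehat f_0$ has bias at most $L(n^{-1/3}+\|\widehat\eta-\eta_0\|_P)$ and variance at most $Cn^{-2/3}$. Hence $\widehat f_0-f_\epsilon(0)=O_p(n^{-1/3})$.

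Let $\zeta_i=\operatorname{sgn}(\epsilon_i-\Delta_i)-\{1-2F_\epsilon(\Delta_i)\}$ and $d_i'=\langle X_i,\beta_0-\beta^\circ\rangle$. Since $|1-2F_\epsilon(y)+2f_\epsilon(0)y|\leqslant Ly^2$, the remaining term satisfies
$$|d_i|\leqslant C|\widehat f_0-f_\epsilon(0)|\,|\Delta_i|+C\Delta_i^2.$$
This gives the bound on $\boldsymbol d$. The bound on $\boldsymbol d'$ follows from Lemma 9. □

**Lemma 11** Under A1 and A4, with high probability $\|u\|_\Gamma\leqslant C\sqrt{n\rho_n}\,\mathcal N(u)$ for all $u\in\mathcal S$.

**Proof of Lemma 11** Condition on the first subsample. Consider the sets $\{|\langle X,u\rangle+\bar f(Z)|\geqslant y\}$, where $u\in\mathcal S$, $y>0$, and $\bar f$ is a step function on $\lceil\sqrt n\rceil$ equal intervals. They form a class of Vapnik–Chervonenkis dimension at most $C\sqrt n$.

For a class of dimension $V$, the relative deviation inequality [21, Theorem 5.1] gives, with probability at least $1-1/n$,
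$$P(B)\leqslant2P_n(B)+C(V+1)n^{-1}\ln n\quad\text{for all sets }B\text{ in the class}.$$
Here the remainder is $O(n^{-1/2}\ln n)=o(\ell_n)$. We work on this event.

Let $t=A\rho_n^{1/2}$ for a constant $A\geqslant1$. Suppose that $\mathcal N(u,f)\leqslant n^{-1/2}$ and $\|u\|_\Gamma\geqslant t$. After shrinking $(u,f)$ we may assume $\|u\|_\Gamma=t$. Since $\|f\|_r\leqslant1$, Proposition 5(i) and (3) give
$$\mathsf P\{|\langle X,u\rangle+f(Z)|\geqslant t/x\}\geqslant c\ell_n,$$
where $c$ does not depend on $A$ once $n$ is large.

There is a step function $\bar f$ with $\|f-\bar f\|_\infty\leqslant n^{-1/2}\leqslant t/(4x)$. Applying the deviation inequality with $y=3t/(4x)$ shows that $|\eta_i(u,f)|\geqslant t/(2x)$ for at least $cn\ell_n$ indices. Keep between $cn\ell_n$ and $n\ell_n$ of these indices. Put $w_i=\ell_n^{-1/2}\operatorname{sgn}\eta_i(u,f)$ on them and $w_i=0$ elsewhere. Then $\boldsymbol w\in\mathcal W$, so
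$$n^{-1/2}\geqslant|\boldsymbol\eta(u,f)|_*\geqslant c\,t\sqrt{\ell_n}/x\geqslant cAn^{-1/2}.$$
This is impossible when $A$ is large. The lemma follows by homogeneity. □

Using Lemma 11 for every coordinate would multiply the rate by $D$. The next lemma avoids this loss by a volume comparison of the kind used in quantization theory [22].

**Lemma 12** Under A1–A5, suppose that with high probability $\|Tu\|\leqslant K_n\|u\|_\Gamma$ on $\mathcal S$, where $K_n$ and $D$ are deterministic. Then
$$\|\widehat\theta(T)-T\beta^\circ\|^2=O_p\{K_n^2(\rho_n+D/n)\}.$$

**Proof of Lemma 12** By rescaling $T$ we may take $K_n=1$. We first show that
$$\sum_j\sigma_j^2=O_p(n\rho_n+D).\tag{8}$$

Symmetrization and contraction give
$$\sup_{\|u\|+\|f\|_r\leqslant1}\Big|\,|\boldsymbol\eta(u,f)|_1-\mathsf E|\langle X,u\rangle+f(Z)|\,\Big|=O_p(n^{-1/2}).$$
Indeed, the Rademacher average of the linear part is at most $(\mathsf E\|X\|^2/n)^{1/2}$. That of the second part is $O(n^{-1/2})$, because $f(z)=f(0)+\int_0^1f'(s)1\{s\leqslant z\}\,\mathrm ds$ with $|f(0)|,|f'|\leqslant1$. So there is $\Xi\geqslant1$, with $\Xi=O_p(1)$, such that for all $u\in\mathcal S$ and $f\in\mathcal C^r$,
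$$\mathsf E|\langle X,u\rangle+f(Z)|\leqslant\Xi\,\mathcal N(u,f).$$
Expectations here and in the next two paragraphs refer to a fresh copy of $(X,Z)$.

Fix $q\leqslant D$ with $\sigma_q>0$, and choose $f_j$ with $\mathcal N(u_j,f_j)\leqslant2$. The Gaussian vector $\boldsymbol V=(\langle X,u_j\rangle)_{j\leqslant q}$ has a covariance matrix that dominates the Gram matrix of $Tu_1,\ldots,Tu_q$. The latter has determinant $\prod_{j\leqslant q}\sigma_j^2$. Hence the density of $\boldsymbol V$ is at most $\sigma_q^{-q}$.

By Markov's inequality, with probability at least $1/2$ the vector $\boldsymbol V$ is within $\ell^1$-distance $4q\Xi$ of the curve $z\mapsto-(f_j(z))_{j\leqslant q}$. Each $f_j$ has Lipschitz constant at most $2\sqrt n$, so this curve is covered by at most $3\sqrt n$ balls of $\ell^1$-radius $q$. An $\ell^1$-ball of radius $s$ in $\mathbb R^q$ has volume $(2s)^q/q!$. Therefore
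$$\frac12\leqslant3\sqrt n\,\frac{(10q\Xi)^q}{q!}\,\sigma_q^{-q},\qquad\text{and hence}\qquad\sigma_q^2\leqslant C\Xi^2n^{1/q}.$$

For $q\leqslant\lceil2r+1\rceil$ we use instead $\sigma_q^2\leqslant Cn\rho_n$, from Lemma 11. The remaining terms of the sum in (8) total at most $C\Xi^2(n^{1/(2r+2)}\ln n+D)$. This proves (8).

Now apply (2) with $(u,f)=(\beta^\circ,g_0)$ and use Lemma 10. The $j$th coordinate of $\widehat\theta(T)-T\beta^\circ$ is at most, in absolute value,
$$\sigma_j\big(Cn^{-1/2}+\ell_n^{-1/2}|\boldsymbol d|_1+|\boldsymbol d'|_2\big)+L\Big|\frac1n\sum_iw_i^{(j)}\zeta_i\Big|.$$
The bracket does not depend on $j$, and it is $O_p(n^{-1/2})$ because $\ell_n\geqslant n^{-1/3}$. The weights do not depend on the responses, so the last average has conditional second moment at most $\sigma_j^2/n$. Squaring, summing and using (8) completes the proof. □

**Proof of Theorem 2** By Lemma 9, with high probability
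$$\|\widehat P_Ju\|^2\leqslant\widehat\lambda_J^{-1}\langle\widehat\Gamma u,u\rangle\leqslant CJ^a\|u\|_\Gamma^2,\qquad u\in\mathcal S.$$
Also $\widehat P_J\beta^\circ=\widehat P_J\beta_0$. Lemmas 9 and 12 give
$$\|\widehat\beta-\beta_0\|^2=O_p\{J^a(\rho_n+J/n)+J^{1-2b}\}.$$
Since $J/n\leqslant J_0/n\leqslant C\rho_n^*$ and $J\asymp(\rho_n^*)^{-1/\gamma}$, this is the stated rate.

For $\widehat g$, apply Bernstein's inequality to the $(p+1)^2$ Gram entries on each of the $N\leqslant2n^{1/3}$ intervals. Together with A4, this shows that the empirical norm and $\|\cdot\|$ are equivalent on $\mathcal E$ with high probability. Also $\|f\|_\infty\leqslant C\sqrt N\|f\|$ on $\mathcal E$. On that event,
$$\|\Pi\boldsymbol y\|\leqslant C|\boldsymbol y|_2,\qquad \|\Pi\boldsymbol y\|\leqslant C\sqrt N|\boldsymbol y|_1,\qquad \|\Pi\boldsymbol\eta(0,g_0)-g_0\|\leqslant CN^{-r},$$
and the conditional mean of $\|\Pi\boldsymbol\zeta\|^2$ is at most $CN/n$. By Lemma 10,
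$$\|\Pi\boldsymbol Y^*-T_g\beta^\circ-g_0\|^2=O_p(N^{-2r}+N/n)=O_p(\rho_n).$$
Lemma 9 gives $\|T_gu\|\leqslant C\|u\|_\Gamma$ on $\mathcal S$. So Lemma 12, with $D=(p+1)N$, gives $\|\widehat\theta(T_g)-T_g\beta^\circ\|^2=O_p(\rho_n)$. The two bounds prove the result. □

**Proof of Theorem 3** Take $\lambda_j=j^{-a}$ and standard normal errors. Put $t=\rho_n^{1/2}$, $J=\lfloor t^{-2/\gamma}\rfloor$ and
$$u=J^{-1/2}\sum_{j=J+1}^{2J}j^{a/2}v_j.$$
Then $W=\langle X,u\rangle$ is standard normal. Given $X$, draw $Z$ from its conditional law given $W$ under the joint law in Proposition 5(ii). Thus $X$ is Gaussian and $Z$ is uniform.

With this design fixed, compare
$$(\beta_0,g_0)=(0,0)\qquad\text{and}\qquad(\beta_0,g_0)=(\tau tu,-\tau t\varphi).$$
In the second pair, the nonzero slope coefficients are at most $C\tau J^{-\gamma/2+(a-1)/2}=C\tau J^{-b}$, and $\|g_0\|_r\leqslant C\tau$. So both laws belong to $\mathcal P$ when $\tau$ is a small constant.

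By (3), the Kullback–Leibler divergence between the two samples is
$$\tfrac32n\tau^2t^2\,\mathsf E\{W-\varphi(Z)\}^2\leqslant C\tau^2.$$
Since $\|\varphi\|\to1$, the squared separations of the two components are
$$\|\tau t\varphi\|^2\asymp\tau^2\rho_n,\qquad \|\tau tu\|^2\asymp\tau^2t^2J^a\asymp\tau^2\rho_n^{(2b-1)/\gamma}.$$
For small $\tau$, Pinsker's inequality and the two-point argument give the bound for $g_0$. They also give the bound for the slope with $\rho_n$ in place of $\rho_n^*$.

It remains to obtain the classical term of [2]. Take $X$ independent of $Z$, $g_0=0$, and
$$\beta_0=\tau J_0^{-b}\sum_{j=J_0+1}^{2J_0}\omega_jv_j,\qquad\omega_j\in\{0,1\}.$$
The Varshamov–Gilbert lemma supplies $e^{cJ_0}$ such slopes at squared mutual distances at least $c\tau^2J_0^{1-2b}$. Their pairwise divergences are at most $C\tau^2nJ_0^{1-a-2b}\leqslant C\tau^2J_0$. For small $\tau$, Fano's inequality [23, Chapter 2] gives a lower bound of order $J_0^{1-2b}\asymp n^{-(2b-1)/(a+2b)}$. The larger of the two slope bounds is $(\rho_n^*)^{(2b-1)/\gamma}$. □
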